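# When a Flat Histogram Certifies Stochastic Approximation Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

A run of the stochastic approximation Monte Carlo (SAMC) algorithm is commonly accepted when its histogram of visits is flat. Existing convergence theorems impose drift or minorisation conditions, under which almost every run converges and the check is asymptotically redundant. We ask what the check proves when no mixing rate is known. We assume only that each Metropolis-Hastings kernel is Harris recurrent and that the starting point has a density. Let the gain factors be non-increasing, non-summable and eventually at most $b/t$. We show that the estimates are consistent in probability on the event that the limiting deviation of the histogram is below $c_m/b^2$, where $c_m>0$ depends only on the number of subregions. With such gains, convergence to a wrong answer has probability zero. For small $b$ the check is unnecessary, and for large $b$ it cannot be omitted. For slower gains the check can mislead. We give a two-model problem in which, for every gain $t^{-\alpha}$ with $1/2<\alpha<1$, almost every run has an asymptotically flat histogram and converges to the same wrong Bayes factor.

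**Keywords:** Adaptive Markov Chain Monte Carlo; Convergence Diagnostic; Flat Histogram; Model Selection; Stochastic Approximation; Wang-Landau Algorithm.

## 1 Introduction

Let $p$ be a probability distribution on a space $\mathcal X$, known up to its normalizing constant, and let $E_1,\dots,E_m$ be a partition of $\mathcal X$. Computing a density of states or a set of Bayes factors amounts to estimating

$$g_i=p(E_i),\qquad i=1,\dots,m. \tag{1}$$

The SAMC algorithm of Liang, Liu and Carroll (2007), a descendant of the algorithm of Wang and Landau (2001), does this by reweighting the subregions until they are visited with prescribed frequencies. Two kinds of evidence are offered for trusting its output.

The first kind is a convergence theorem. Liang et al. (2007) work on a compact space and use a minorisation condition. Fort et al. (2015) need no truncation of the weights, but take the target and proposal densities to be bounded below. Results for general spaces use drift and minorisation conditions, either geometric (Andrieu, Moulines and Priouret, 2005; Atchadé and Liu, 2010) or subgeometric (Atchadé and Fort, 2010). Such conditions can be hard to verify in the problems for which SAMC is intended.

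The second kind is a diagnostic. Liang et al. (2007) compare the realized frequencies with the desired ones, suggest a tolerance of 10%, and ask that several runs agree. Schneider, Mueller and Janke (2017) conclude from experiments that the histogram must be checked. However, the algorithm flattens its own histogram by feedback. It does so even with a constant gain (Jacob and Ryder, 2014), when the weights cannot converge. We know of no result on whether a flat histogram implies a correct answer in cases that the convergence theorems leave open.

This paper shows that the answer depends on the gain. For gains of order $1/t$, which is the choice made by Liang et al. (2007), one tolerance works for every target, every partition into $m$ subregions and every Harris recurrent sampler. No compactness, drift condition or mixing rate is needed. It follows that SAMC with a small gain constant is consistent for all such samplers. For the slower gains $t^{-\alpha}$, which their conditions also allow, all runs can pass every tolerance, agree with each other, and be wrong.

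Adaptation is known to be capable of destroying recurrence. The example closest to ours is that of Łatuszyński, Roberts and Rosenthal (2013), in which a purpose-built adaptation rule pushes a Gibbs sampler up a staircase. In our examples the unmodified SAMC update does the pushing. Amir et al. (2020) prove recurrence for certain adaptively changing walks on trees, and point out that their potential method fails on graphs with cycles. Our positive result rests on an energy inequality for the joint law of the sample and the weights, which holds on general spaces.

Section 2 states the main theorem. Section 3 gives the two counterexamples, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 The Histogram Criterion

Assume that $m\ge2$ and that every $g_i$ is positive. Let $J(x)$ be the index of the subregion containing $x$, let $e(x)$ be the $J(x)$th unit vector of $\mathbb R^m$, and let $|\cdot|$ be the maximum norm. For $\theta\in\mathbb R^m$ put

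$$p_\theta(dx)=Z_\theta^{-1}e^{-\theta_{J(x)}}p(dx),\qquad Z_\theta=\sum_i g_ie^{-\theta_i}.$$

Let $Q$ be a proposal kernel. As in Tierney (1998), write $p(dx)Q(x,dy)=h(x,y)\Lambda(dx,dy)$ with $\Lambda$ a symmetric measure. This is always possible, and it covers reversible jump moves. The Metropolis-Hastings (MH) kernel $K_\theta$ accepts a proposed move from $x$ to $y$ with probability

$$\min\{1,\;e^{\theta_{J(x)}-\theta_{J(y)}}h(y,x)/h(x,y)\}.$$

Fix a desired distribution $\pi=(\pi_1,\dots,\pi_m)$ with positive entries, and positive gain factors $\gamma_t$.

**The SAMC algorithm:**

(a) Draw $X_{t+1}$ from $K_{\theta_t}(X_t,\cdot)$.

(b) Set $\theta_{t+1}=\theta_t+\gamma_{t+1}\{e(X_{t+1})-\pi\}$.

The weights are not truncated. We take $\theta_0$ to be a fixed vector whose entries sum to zero, a property that step (b) preserves. The correct answer is the zero-sum vector $\theta^*$ with $\theta_i^*=\log(g_i/\pi_i)+\text{constant}$. The histogram is $\widehat\pi_t=t^{-1}\sum_{s=1}^te(X_s)$. We use three conditions.

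**(C1)** The $\sigma$-field of $\mathcal X$ is countably generated, and each $K_\theta$ is $p$-irreducible and Harris recurrent.

**(C2)** The law of $X_0$ has a density with respect to $p$.

**(C3)** The sequence $\gamma_t$ is non-increasing, $\sum_t\gamma_t=\infty$, and $\gamma_t\le b/t$ for all large $t$.

Condition (C1) is the usual requirement for an ordinary MH sampler to be valid from every starting point. When $p$ has a positive density and $Q$ has a density with respect to the same measure, it follows from irreducibility of $K_0$ (Tierney, 1994, Corollary 2). Condition (C2) is automatic on a countable space with $p>0$. Condition (C3) holds with $b=t_0$ for the gain used by Liang et al. (2007),

$$\gamma_t=t_0/\max(t_0,t). \tag{2}$$

**Theorem 1.** *There is a constant $c_m>0$, depending only on $m$, such that the following hold under* (C1)–(C3).

*(i) Let $F=\{\limsup_t|\widehat\pi_t-\pi|<c_m/b^2\}$. For every $\delta>0$,*

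$$\lim_{t\to\infty}\mathbb P\big(F\cap\{|\theta_t-\theta^*|>\delta\}\big)=0. \tag{3}$$

*(ii) The probability that $\theta_t$ converges to a vector other than $\theta^*$ is zero.*

*(iii) If $b<\sqrt{c_m}$, then $\theta_t\to\theta^*$ in probability.*

**Remark.** Fix a time $t_1$ and a tolerance $\epsilon<c_m/b^2$. Say that a run passes at time $t$ if $|\widehat\pi_s-\pi|\le\epsilon$ for $t_1\le s\le t$. These events decrease to a subset of $F$, so the probability of passing with an error above $\delta$ tends to zero. The same holds for the relative deviations $(\widehat\pi_{si}-\pi_i)/\pi_i$ used by Liang et al. (2007), since they give a stricter test. Conversely, under the gain (2), Kronecker's lemma shows that $\widehat\pi_t\to\pi$ whenever $\theta_t$ converges.

The difficulty in the proof is that $\theta_t$ is correlated with $X_t$, and this correlation can drive the sample into the tails of $p$. The gain limits how fast $\theta_t$ moves, and a flat histogram limits how far it swings. We show that when the product of these two limits is small, the reversible MH steps undo the concentration that adaptation creates.

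## 3 Two Counterexamples

Both examples have $m=2$, $\pi=(1/2,1/2)$, a countable space and irreducible kernels. Thus (C1) and (C2) hold, and the ordinary MH sampler estimates $g_1/g_2$ consistently. SAMC estimates this ratio by $e^{z_t}$, where $z_t=\theta_{t1}-\theta_{t2}$. Any proposal probability not assigned below is the probability of staying put.

**Example 1 (a failure that the histogram reveals).** Let $\mathcal X=\{1,2,\dots\}$ and $p(n)=2^{-n}$. Let $E_1$ contain the even integers and $E_2$ the odd ones. Put

$$Q(n,n+1)=\exp(-3^n),\qquad Q(n,n-1)=2^{-n}\exp(-3^n),$$

with the second move omitted at $n=1$.

**Theorem 2.** *In Example 1, use the gain* (2) *with $t_0>6$, and let $X_0=n_0$ and $\theta_0=0$. There is an event, whose probability tends to one as $n_0\to\infty$, on which $|z_t|\to\infty$ along a deterministic sequence of times and $\widehat\pi_{t1}$ has both $0$ and $1$ as limit points.*

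The event $F$ therefore cannot be dropped from (3).

**Example 2 (a failure that the histogram conceals).** Consider two models, $\sigma=+1$ and $\sigma=-1$, which define $E_1$ and $E_2$. Each has a parameter $n\in\{1,2,\dots\}$, called the level. Put

$$a_n=\tfrac1{20}\exp(-n^{1/5}),\qquad \epsilon_n=\tfrac12n^{-1/5},\qquad \beta_n=a_nn^{-3},$$

and give the state $(n,\sigma)$ the direction $d=(-1)^n\sigma$. There are three kinds of proposals from $(n,\sigma)$:

- a *flip* to $(n,-\sigma)$, with probability $1/2$;
- a *step* to $(n+d,\sigma)$, with probability $a_n(1+d\epsilon_n)$, provided $n+d\ge1$;
- a *leap* to $(n',\sigma)$, with probability $\beta_{\max(n,n')}$ for each level $n'$ with $|n'-n|\ge2$.

The total probability of a leap is at most $2a_nn^{-2}$, so these probabilities sum to less than one. The target is proportional to

$$\psi(n,\sigma)=\begin{cases}n^{-2},& d=+1,\\[2pt] (n-1)^{-2}\,\dfrac{a_{n-1}(1+\epsilon_{n-1})}{a_n(1-\epsilon_n)},& d=-1,\ n\ge2,\\[8pt] W,&(n,\sigma)=(1,+1),\end{cases} \tag{4}$$

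where $W>0$ is arbitrary. Taking $W$ large makes the Bayes factor $g_1/g_2$ as large as we please.

**Theorem 3.** *In Example 2, let $\gamma_t$ be non-increasing, with $\sum_t\gamma_t^2<\infty$ and $t\gamma_t\ge(\log t)^{30}$ for all large $t$. For every $W$ and every starting point, almost surely*

$$\widehat\pi_t\to\pi\qquad\text{and}\qquad e^{z_t}\to1.$$

The theorem covers $\gamma_t=t^{-\alpha}$ for $1/2<\alpha<1$. Here the flattening is itself the cause of the failure. At high levels SAMC divides its time equally between the two models, so upward steps outnumber downward ones. The sample escapes to infinity, where the two models look alike.

## 4 Discussion

Gains slower than $1/t$ are attractive because trajectory averaging makes them asymptotically efficient under mixing conditions (Liang, 2010; Fort et al., 2015). Our results show that they have a cost when those conditions are in doubt. In Example 2 the weights are bounded and convergent, their trajectory average has the same wrong limit, and independent runs agree. By Theorem 1(ii), this cannot happen with the gain (2).

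Theorem 1 is asymptotic. Without a mixing rate, a run of any given length may have missed an important mode. The convergence in (3) is in probability, and we do not claim almost sure convergence on $F$. Our constant $c_m$ is exponentially small in $m$, so the proof does not validate the particular tolerance of 10%. We do not know the best tolerance, or what happens for gains between the orders $1/t$ and $(\log t)^{30}/t$.

## Appendix: Proofs

Part I reduces Theorem 1 to a statement about slowly varying weights. Part II records the published results that we use. Part III proves the statement of Part I, and Part IV treats the examples.

### I. A Consistency Theorem for Slowly Varying Weights

**Theorem 4.** *There are a positive integer $\kappa$ and a constant $c_m'>0$, depending only on $m$, such that under* (C1)–(C3) *the conclusion* (3) *holds with $F$ replaced by*

$$G=\Big\{\limsup_{t\to\infty}\ \max_{t\le s\le10\kappa t}|\theta_s-\theta_t|<\frac{c_m'}{1+b}\Big\}.$$

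**Proof of Theorem 1.** Put $\epsilon=\min(1,c_m/b^2)$ and $\Delta_t=t(\widehat\pi_t-\pi)$. On $F$ we have $|\Delta_t|\le\epsilon t$ for all large $t$. Since $\theta_s-\theta_t=\sum_{r=t+1}^s\gamma_r(\Delta_r-\Delta_{r-1})$, summation by parts gives, for large $t$ and $t\le s\le10\kappa t$,

$$|\theta_s-\theta_t|\le\epsilon\Big(2t\gamma_{t+1}+\sum_{r=t+1}^s\gamma_r\Big)\le\epsilon b\{2+\log(10\kappa)\}.$$

Now $\epsilon b(1+b)\le\sqrt{c_m}+c_m$, so $F\subset G$ if $c_m$ is small enough. This proves (i). The event that $\theta_t$ converges is also contained in $G$, which gives (ii). If $b<\sqrt{c_m}$, then $F$ is the sure event, which gives (iii). □

### II. Published Results Used in the Proof

**(R1)** If $K$ is a $p$-irreducible kernel on a countably generated space, there are a set $S$ with $p(S)>0$, an integer $l$ and $\delta_0>0$ such that $K^l(x,\cdot)\ge\delta_0\,p(\cdot\cap S)$ for all $x\in S$ (Meyn and Tweedie, 2009, Theorem 5.2.1).

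**(R2)** An aperiodic Harris recurrent chain with an invariant probability converges to it in total variation from every starting point (Meyn and Tweedie, 2009, Theorem 13.3.3).

**(R3)** Hardy's inequality states that $\sum_{u\ge1}(u^{-1}\sum_{r\le u}x_r)^2\le4\sum_ux_u^2$ for $x_u\ge0$. By the Cauchy-Schwarz inequality, it implies $\sum_uu^{-1}x_u\sum_{r\le u}x_r\le2\sum_ux_u^2$.

We also use elementary facts about reproducing kernels (Aronszajn, 1950). Step 5 below is an argument in the style of Nash (1958), with a dual Dirichlet norm of the kind used by Kipnis and Varadhan (1986).

### III. Proof of Theorem 4

Write $\|\cdot\|_\xi$ and $\langle\cdot,\cdot\rangle_\xi$ for the norm and inner product of $L^2(p_\xi)$. These spaces all contain the same functions. Define

$$c_\theta(x,y)=\min\{h(x,y)e^{-\theta_{J(x)}},\,h(y,x)e^{-\theta_{J(y)}}\},$$

$$\mathcal E_\xi(f)=\frac1{2Z_\xi}\iint\|f(y)-f(x)\|^2c_\xi(x,y)\,\Lambda(dx,dy).$$

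Thus $\mathcal E_\xi$ is the Dirichlet form of $K_\xi$, and $\mathcal E_\xi(f)\le2\|f\|_\xi^2$. We use this notation for both real and Hilbert-space-valued $f$. Replacing $\xi$ by $\xi'$ changes $\|f\|_\xi$ and $\mathcal E_\xi(f)^{1/2}$ by a factor of at most $e^{|\xi-\xi'|}$.

A large perfect square $\kappa$, depending only on $m$, will be chosen in Step 5. Put

$$\ell=1+20m^2b(1+\log\kappa),\qquad \eta=\frac{10^{-4}}{m^2\ell},$$

and choose $c_m'$ so that $c_m'/(1+b)\le\eta/2$ for all $b>0$.

**Step 1: a local Poincaré inequality.** Take $S$ from (R1) for $K_0$, and let $\rho f$ be the mean of $f$ under $p(\cdot\mid S)$. Let $B_L$ be the set of points from which the $K_0$-chain visits $S$ within $L$ steps with probability at least $1/L$. Then $B_L\uparrow\mathcal X$. We claim that

$$\int_{B_L}|f-\rho f|\,dp\le C_L\,\mathcal E_0(f)^{1/2},\qquad f\in L^2(p). \tag{5}$$

Let $(Y_j)$ be the stationary $K_0$-chain. Then $\mathbb E|f(Y_{j+1})-f(Y_j)|\le\{2\mathcal E_0(f)\}^{1/2}$, and (R1) gives

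$$\delta_0\iint_{S\times S}|f(x)-f(y)|\,p(dx)p(dy)\le l\{2\mathcal E_0(f)\}^{1/2}.$$

By Jensen's inequality, (5) holds with $S$ in place of $B_L$. Following a path until it enters $S$, we then get

$$\frac1L\int_{B_L}|f-\rho f|\,dp\le(L+1)\int_S|f-\rho f|\,dp+L\{2\mathcal E_0(f)\}^{1/2},$$

which proves (5).

For large $L$, every $B_L\cap E_i$ has positive measure. If $\xi_i$ is the smallest entry of $\xi$, then $p_\xi\ge p$ on $E_i$. Restricting (5) to $B_L\cap E_i$ therefore gives a constant $C_1$, independent of $\xi$, such that

$$\rho f\le C_1\{p_\xi(f)+e^{|\xi|}\mathcal E_\xi(f)^{1/2}\},\qquad f\ge0. \tag{6}$$

**Step 2: a slower clock.** We run SAMC on an auxiliary clock with ticks $u=0,1,\dots$. At each tick a coin decides whether one iteration is performed. Let $T_u$ be the number of iterations performed by tick $u$. The coins use fresh randomness, so the law of the sequence $(X_t,\theta_t)$ is unchanged.

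Fix a large integer $U_0$ and put $U_k=\kappa^kU_0$. The $k$th *window* is $[U_k,U_{k+1}]$. Its *anchor* $\xi$ is a point of $\eta\mathbb Z^m$ nearest to the weight vector at tick $U_k$. Within the window, in state $(x,\theta)$, an iteration is performed with probability

$$\tfrac18\exp(\xi_{J(x)}-\theta_{J(x)}). \tag{7}$$

This makes the move of $x$ reversible with respect to $p_\xi$, whatever the current $\theta$.

We declare the run dead at the first tick $u\ge U_0$ at which one of the following occurs:

- $|\theta_{T_u}-\xi|>\eta$, where $\xi$ is the anchor of a window containing $u$;
- $T_u<u/10$;
- $u=U_0$, and $X_{T_u}$ lies outside $B_L$ or at a point where the $p$-density of its law exceeds $L$.

That density exists by (C2), because $K_\theta(x,A)\le 1_A(x)+e^{2|\theta|}K_0(x,A)$. Before $U_0$ and after death, the coin has success probability $1/8$.

Let $\mathcal S$ be the event that the run never dies. The success probability is always at least $1/9$, so the probability of the second cause of death tends to zero as $U_0\to\infty$. In its absence, the iterations of a window lie in $[t,10\kappa t]$ with $t=T_{U_k}\ge U_0/10$. Hence the probability that $G$ and the first cause both occur also tends to zero. Choosing $U_0$ and then $L$ large makes $\mathbb P(G\setminus\mathcal S)$ arbitrarily small. It thus suffices to prove (3) with $\mathcal S$ in place of $F$.

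We take $U_0$ so large that $\gamma_t\le b/t$ for $t\ge U_0/10$. While the run is alive, $\theta$ then moves by at most $10b/u$ at tick $u$. Consecutive anchors differ by at most $3\eta/2$, and hence by at most $\eta$.

**Step 3: a Hilbert space for the weights.** Fix $\xi$ and consider the box $|\theta-\xi|\le\eta$. We construct a Hilbert space $H$, a unit vector $\mathbf 1\in H$ and a continuous map $\phi$ from the box to $H$ with the following properties.

(a) We have $\langle\phi(\theta),\mathbf 1\rangle=1$, and $\Phi(\theta,\theta')=\langle\phi(\theta),\phi(\theta')\rangle$ lies in $[1,2]$.

(b) Moving both arguments of $\Phi$ by at most $\gamma$ multiplies it by at most $\exp(2m^2\gamma/\ell)$.

(c) If $c_\xi(x,y)>0$, there is a linear operator $R_{xy}=R_{yx}$ on $H$ with $\|R_{xy}-I\|\le1/2$ and

$$R_{xy}\phi(\theta)=\frac{c_\theta(x,y)}{c_\xi(x,y)}\,\phi(\theta)\quad\text{throughout the box.}$$

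Let $H_1$ consist of the absolutely continuous functions on $[-2\eta,2\eta]$ for which $\|f\|^2=f(-2\eta)^2+\ell\int f'^2$ is finite. Its reproducing kernel is

$$k_1(z,z')=1+\{\min(z,z')+2\eta\}/\ell\le 2.$$

Therefore $\sup|f|\le\sqrt2\|f\|$, and the product rule gives $\|f_1f_2\|\le3\|f_1\|\|f_2\|$. If $r(0)=1$ and $\log r$ is 1-Lipschitz, then $\|r-1\|^2\le16\eta^2+16\eta\ell\le32\eta\ell$. Multiplication by such an $r$ is thus within $0.17$ of the identity in operator norm.

Introduce the $m^2$ coordinates $z_{ii}=\theta_i-\xi_i$ and $z_{ij}=z_{ii}-z_{jj}$ for $i\ne j$. Put

$$H=H_1^{\otimes m^2},\qquad \phi(\theta)=\bigotimes_{i,j}k_1(\cdot,z_{ij}),$$

and let $\mathbf 1$ be the constant function. Properties (a) and (b) follow from the formula for $k_1$.

For (c), let $x\in E_i$ and $y\in E_j$. If $i=j$, the ratio $c_\theta/c_\xi$ equals $e^{-z_{ii}}$. If $i<j$, it has the form

$$e^{-z_{ii}}\,\frac{\min(a,a'e^{z_{ij}})}{\min(a,a')},\qquad a,a'>0.$$

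In both cases it is a product of at most two functions $r$ of the above kind, each of one coordinate. Let $R_{xy}=R_{yx}$ be the adjoint of multiplication by this product. The reproducing property gives the identity in (c), and $\|R_{xy}-I\|\le1.17^2-1<1/2$.

**Step 4: the energy inequality.** Fix a window $[U,\kappa U]$ and a value $\xi$ of its anchor. Restrict the law of $(X_{T_u},\theta_{T_u})$ to the event that the anchor is $\xi$ and the run is alive at $u$. Write the result as $p_\xi(dx)\,\mu_{u,x}(d\theta)$, and put

$$w_u(x)=\int\mu_{u,x}(d\theta),\qquad v_u(x)=\int\phi(\theta)\,\mu_{u,x}(d\theta),\qquad D_u=\mathcal E_\xi(v_u).$$

By (a), $w_u=\langle v_u,\mathbf 1\rangle$ and $w_u^2\le\|v_u\|^2\le2w_u^2$ pointwise. In particular, $\mathcal E_\xi(w_u)\le D_u$. We claim that if $w_U\in L^2$, then for $U\le u<u'\le\kappa U$ and non-negative $f\in L^2$,

$$\|w_{u'}\|_\xi^2+\frac1{20}\sum_{r=u}^{u'-1}D_r\le6\|w_u\|_\xi^2, \tag{8}$$

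$$\langle w_{u+1},f\rangle_\xi\le\langle w_u,f\rangle_\xi+\{D_u\,\mathcal E_\xi(f)\}^{1/2}. \tag{9}$$

Split a tick into two parts. In the first part $x$ moves and $\theta$ is held fixed. Let $v$ denote $v_u$, and let $\tilde v$ be its value after this part. By (7), the measure of accepted moves under $p_\xi$ is $c_\theta\,d\Lambda/(8Z_\xi)$. Property (c) and symmetry give, for bounded $H$-valued $f$,

$$\begin{aligned}\langle\tilde v-v,f\rangle_\xi&=\frac1{8Z_\xi}\iint\langle R_{xy}v(x),\,f(y)-f(x)\rangle\,c_\xi\,d\Lambda\\&=-\frac1{16Z_\xi}\iint\langle R_{xy}\{v(y)-v(x)\},\,f(y)-f(x)\rangle\,c_\xi\,d\Lambda.\end{aligned}$$

Since $\|R_{xy}\|\le3/2$,

$$|\langle\tilde v-v,f\rangle_\xi|\le\tfrac3{16}\{D_u\,\mathcal E_\xi(f)\}^{1/2}. \tag{10}$$

Hence $\|\tilde v-v\|_\xi^2\le\frac9{128}D_u$, and both displays extend to all $f\in L^2$. Taking $f=v$ and using $\|R_{xy}-I\|\le1/2$ gives $\langle\tilde v-v,v\rangle_\xi\le-D_u/16$. It follows that

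$$\|\tilde v\|_\xi^2\le\|v_u\|_\xi^2-D_u/20.$$

In the second part, $x$ is held fixed, $\theta$ moves by at most $10b/u$, and the mass of the dying runs is removed. For each $x$, the quantity $\|\tilde v(x)\|^2$ is the double integral of $\Phi$ against a positive measure. Since $\Phi>0$, removing mass decreases it. Applying (b) to the remaining mass gives

$$\|v_{u+1}\|_\xi^2\le\exp\Big(\frac{20m^2b}{\ell u}\Big)\big(\|v_u\|_\xi^2-D_u/20\big).$$

By the choice of $\ell$, the exponents sum to at most one over the window. Since $2e<6$, this proves (8). Applying (10) to $f\mathbf 1$ proves (9).

**Step 5: contraction over a window.** For a finite measure $\nu$ on $\mathcal X$, let $N_{\xi,U}(\nu)$ be the least $A$ such that

$$\nu(|f|)\le A\|f\|_\xi\quad\text{and}\quad\nu(|f-\rho f|)\le A\{U\mathcal E_\xi(f)\}^{1/2}\qquad\text{for all }f\in L^2.$$

This functional is monotone and subadditive in $\nu$. Let $A_k$ be the largest value of $N_{\xi,U_k}(w_{U_k}p_\xi)$ over the possible anchors $\xi$ of window $k$. The initial window has finitely many possible anchors, and the surviving law at $U_0$ is at most $L\,p(\cdot\cap B_L)$. Thus (5) gives $A_0<\infty$. We show that $\sup_kA_k<\infty$.

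From one window to the next, $|\xi|$ increases by at most $\eta$, while $\sqrt U$ is multiplied by $\sqrt\kappa\ge2$. By (6), there is therefore one constant $C_0$ such that, in every window and for every possible anchor,

$$\rho f\le C_0\big[p_\xi(f)+\{U\mathcal E_\xi(f)\}^{1/2}\big],\qquad f\ge0. \tag{11}$$

In the rest of this step, $C\ge1$ denotes absolute constants. Let $U=U_k$ and $A=\max(A_k,C_0)$. By (8), $\sum_rD_r\le CA^2$ over the window. Since $\mathcal E_\xi(|f-\rho f|)\le\mathcal E_\xi(f)$, (9) gives

$$\langle w_u,|f-\rho f|\rangle_\xi\le y_u\,\mathcal E_\xi(f)^{1/2},\qquad y_u=A\sqrt U+\sum_{r=U}^{u-1}\sqrt{D_r}.$$

Take $f=w_u$, and use (11) and $p_\xi(w_u)\le1$. We obtain

$$\|w_u\|_\xi^2\le C_0+\Big(2A\sqrt U+\sum_{r=U}^{u-1}\sqrt{D_r}\Big)\sqrt{D_u}.$$

Divide by $u$ and sum. The Cauchy-Schwarz inequality and (R3) give

$$\sum_{U\le u<\sqrt\kappa U}\frac{\|w_u\|_\xi^2-C_0}{u}\le CA^2.$$

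Consequently, some $u_0\in[U,\sqrt\kappa U)$ satisfies

$$\|w_{u_0}\|_\xi\le A':=\sqrt{C_0}+CA/\sqrt{\log\kappa}.$$

Now apply (8) again, starting from $u_0$. It gives $\|w_{\kappa U}\|_\xi\le CA'$ and

$$y_{\kappa U}\le A\sqrt U+CA\sqrt{u_0}+CA'\sqrt{\kappa U}\le CA'\sqrt{\kappa U}.$$

Thus $N_{\xi,\kappa U}(w_{\kappa U}p_\xi)\le CA'$.

Each anchor of the next window receives mass from at most $3^m$ anchors of this one, and changing the anchor costs a factor of at most $e^\eta$. Hence

$$A_{k+1}\le3^mC\Big\{\sqrt{C_0}+\frac{\max(A_k,C_0)}{\sqrt{\log\kappa}}\Big\}.$$

Choose $\kappa$ so that $3^mC/\sqrt{\log\kappa}\le1/2$. Then $A_k$ is bounded. By (8), $\|w_u\|_\xi$ is bounded over all ticks $u\ge U_0$ and all anchors.

We return to the original clock. On $\mathcal S$, each $t\in[U_0,n]$ equals $T_u$ for some $u\in[U_0,10n]$. So there is a constant $C_*$ such that, for every measurable $\Psi\ge0$ that is continuous in $\theta$,

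$$\frac1n\,\mathbb E\Big[1_{\mathcal S}\sum_{t=U_0}^n\Psi(\theta_t,X_t)\Big]\le C_*\sum_{\xi\in\eta\mathbb Z^m}\|\Psi_\xi\|_\xi. \tag{12}$$

Here $\Psi_\xi(x)$ is the supremum of $\Psi(\theta,x)$ over zero-sum $\theta$ with $|\theta-\xi|\le\eta$, and is zero if there is no such $\theta$.

**Step 6: averaging.** Write $\vartheta=\theta-\theta^*$, and define

$$\chi(\theta,x)=e^{\vartheta_{J(x)}/2}-\sum_ip_\theta(E_i)e^{\vartheta_i/2},$$

which has mean zero under $p_\theta$. We claim that

$$\mathbb E\Big[1_{\mathcal S}\Big|\frac1n\sum_{t=1}^n\chi(\theta_t,X_t)\Big|\Big]\to0. \tag{13}$$

We have $\int e^{\theta_{J(x)}}p_\theta(dx)=1/Z_\theta$, and $Z_\theta\ge e^{|\theta|/m}\min_ig_i$ for zero-sum $\theta$. For $\Psi=|\chi|$, it follows that $\|\Psi_\xi\|_\xi=O(e^{-|\xi|/(2m)})$, which is summable over $\xi$. By (12), it suffices to prove (13), for each fixed $M$, with $\chi$ replaced by

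$$\chi^M(\theta,x)=\chi(\theta,x)\min\{1,(M+1-|\theta|)^+\}.$$

Let $P_\theta=(I+K_\theta)/2$. For each positive integer $j$,

$$\chi^M=P_\theta^j\chi^M+(I-K_\theta)f,\qquad f=\frac12\sum_{i=0}^{j-1}P_\theta^i\chi^M.$$

The acceptance probability is Lipschitz in $\theta$, uniformly in the move. Hence $f$ is bounded and is Lipschitz in $\theta$, uniformly in $x$. Along the run, $(I-K_{\theta_t})f(\theta_t,X_t)$ is the sum of the telescoping term $f(\theta_t,X_t)-f(\theta_{t+1},X_{t+1})$, a term of order $\gamma_{t+1}$, and a bounded martingale difference. Its average therefore tends to zero in $L^1$.

For fixed $x$, the total variation distance between $P_\theta^j(x,\cdot)$ and $p_\theta$ is continuous in $\theta$. By (R2) it decreases to zero as $j\to\infty$. Dini's theorem now gives $\sup_\theta|P_\theta^j\chi^M(\theta,x)|\to0$ for every $x$. By dominated convergence and (12), the contribution of $P_\theta^j\chi^M$ is arbitrarily small for large $j$. This proves (13).

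**Step 7: convergence of the weights.** On the zero-sum hyperplane, let

$$V(\theta)=2\sum_i(e^{\vartheta_i/2}-1).$$

This function is convex, is positive except at $\theta^*$, and tends to infinity with $|\theta|$. Since $p_\theta(E_i)\propto\pi_ie^{-\vartheta_i}$,

$$\sum_ie^{\vartheta_i/2}\{p_\theta(E_i)-\pi_i\}=\frac{\operatorname{Cov}_\pi(e^{\vartheta/2},e^{-\vartheta})}{\sum_i\pi_ie^{-\vartheta_i}}\le-cV(\theta) \tag{14}$$

for some $c>0$. To verify the inequality, note that the covariance is negative for $\vartheta\ne0$. As $\vartheta\to0$, the left side is asymptotic to $-\frac12\operatorname{Var}_\pi(\vartheta)$, while $V\sim\frac14\sum_i\vartheta_i^2$. As $|\theta|\to\infty$, we have $\sum_ie^{\vartheta_i/2}p_\theta(E_i)=O(Z_\theta^{-1/2})\to0$, while $\sum_i\pi_ie^{\vartheta_i/2}\ge\frac12V\min_i\pi_i$. Compactness handles the remaining values of $\theta$.

Convexity gives $V(\theta_t)-V(\theta_{t-1})\le\nabla V(\theta_t)\cdot(\theta_t-\theta_{t-1})$. Together with (14), this yields

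$$(1+c\gamma_t)V(\theta_t)\le V(\theta_{t-1})+\gamma_t\chi(\theta_t,X_t).$$

Put $\Pi_t=\prod_{s\le t}(1+c\gamma_s)$ and $\omega_t=\gamma_t\Pi_{t-1}$. Let $\Sigma_t=\sum_{s\le t}\mathbb E[1_{\mathcal S}\chi(\theta_s,X_s)]$. Iteration and summation by parts give

$$\Pi_n\,\mathbb E[1_{\mathcal S}V(\theta_n)]\le V(\theta_0)+\omega_n\Sigma_n+\sum_{t<n}(\omega_t-\omega_{t+1})\Sigma_t. \tag{15}$$

The coefficients satisfy

$$n\omega_n+\sum_{t<n}t(\omega_t-\omega_{t+1})=\sum_{t\le n}\omega_t\le\Pi_n/c,\qquad(\omega_{t+1}-\omega_t)^+\le c\gamma_t\omega_t.$$

Since $t\gamma_t$ is bounded, it follows that $n\omega_n+\sum_{t<n}t|\omega_t-\omega_{t+1}|=O(\Pi_n)$. By (13), $\Sigma_t=o(t)$, and by (C3), $\Pi_n\to\infty$. The right side of (15) is therefore $o(\Pi_n)$. Thus $\mathbb E[1_{\mathcal S}V(\theta_n)]\to0$, which completes the proof. □

### IV. Proofs for the Examples

**Proof of Theorem 2.** First run the proposal chain from $n_0$, accepting every move. Let $\tau_n$ be the time at which it first leaves $n$. That move is downward with probability at most $2^{-n}$. The holding time at $n$ is geometric, with mean between $\frac12\exp(3^n)$ and $\exp(3^n)$, and is independent of the direction of the move. A union bound and Markov's inequality show that, with probability tending to one as $n_0\to\infty$, the chain never moves down and

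$$|\log\tau_n-3^n|\le n\qquad\text{for all }n\ge n_0.$$

On this event, we show by induction that SAMC driven by the same proposals accepts them all. Suppose it has reached $n$. The sojourn at $n$ increases $\theta_{J(n)}-\theta_{J(n+1)}$ by the sum of its gains. Earlier iterations can have decreased this difference by at most the sum of theirs. Since $\sum_{s\le t}\gamma_s=t_0\log t+O(1)$, at the next proposal we have

$$\theta_{J(n)}-\theta_{J(n+1)}\ge t_0(3^n-2\cdot3^{n-1})-O(n)=t_03^{n-1}-O(n).$$

The other factors of the MH ratio have logarithm $-6\cdot3^{n-1}-O(n)$. As $t_0>6$, the ratio exceeds one when $n_0$ is large, and the induction is complete.

At the deterministic time $\lfloor\exp(3^n-n)\rfloor-1$ the chain is at $n$, and has spent a fraction $1-o(1)$ of its time there. The same estimate gives $|z_t|\ge t_03^{n-1}-O(n)$ at that time. □

**Proof of Theorem 3.** Write $X_t=(n_t,\sigma_t)$, let $d_t$ be its direction, and let $\mathcal F_t$ be the history up to time $t$. Then $z_t=z_{t-1}+\gamma_t\sigma_t$. By (4), every step is accepted, $\psi(n,\sigma)\sim n^{-2}$, and

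$$\lambda_n:=\log\{\psi(n,+1)/\psi(n,-1)\}\to0.$$

*The histogram is flat.* Only flips change $\sigma$, so

$$\mu_t:=\mathbb E(\sigma_{t+1}\mid\mathcal F_t)=\sigma_t\big(1-e^{\sigma_t(z_t-\lambda_{n_t})}\big)^+. \tag{16}$$

Thus $\mu_t\le0$ when $z_t\ge\lambda_{n_t}$, and $\mu_t\ge0$ when $z_t\le\lambda_{n_t}$. The martingale $M_t=\sum_{s<t}\gamma_{s+1}(\sigma_{s+1}-\mu_s)$ converges almost surely. During an excursion above $\sup_n|\lambda_n|$, the sequence $z_t$ can rise by at most $2\sup_t|M_t|$. The symmetric statement holds below $-\sup_n|\lambda_n|$. Hence $z_t$ is almost surely bounded.

On the event $\sup_t|z_t|\le B$, summation by parts gives

$$\Big|\sum_{r=s}^t\sigma_r\Big|=\Big|\sum_{r=s}^t\frac{z_r-z_{r-1}}{\gamma_r}\Big|\le\frac{2B}{\gamma_t},\qquad1\le s\le t. \tag{17}$$

Since $t\gamma_t\to\infty$, we conclude that $\widehat\pi_t\to\pi$.

*The level tends to infinity.* Put $\tau_k=\lceil k^{25}e^k\rceil$. Call a time $T\ge1$ *good, of rank $k$*, if $k^5\le n_T<(k+1)^5$ and $T\le\tau_k$.

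Let $\tau_{k-1}\le t<\tau_k$. If $n_t\ge k^5$, then $t$ is good. Otherwise, a leap to level $k^5+1$ is proposed and accepted with probability at least $ce^{-k}k^{-25}\ge c'/t$, for some constants $c,c'>0$. In that case $t+1$ is good. By the conditional Borel-Cantelli lemma, there are almost surely infinitely many good times. Their ranks tend to infinity.

Fix $B$, and condition on the history at a good time $T$ of large rank $k$. Constants below may depend on $B$. Put $L=\lceil k^6e^k\rceil$, so that $T+L\le\tau_{k+1}$. Let $T'$ be the first later time at which a leap has just been proposed or the level has left $((k-1)^5,(k+1)^5)$, capped at $T+L$. Before $T'$, $a_{n_t}$ is of exact order $e^{-k}$ and $\epsilon_{n_t}$ is of exact order $1/k$. A leap is proposed by time $T'$ with probability $O(k^{-4})$.

The total displacement due to steps is

$$N+\sum_{t=T}^{T'-1}a_{n_t}\epsilon_{n_t}+\sum_{t=T}^{T'-1}a_{n_t}d_t, \tag{18}$$

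where $N$ is a sum of martingale differences. The expected number of steps is $O(k^6)$, and so is $\mathbb EN^2$. On an interval of constant level, $d_t=\pm\sigma_t$ with a fixed sign. If $\sup_t|z_t|\le B$, then (17) bounds the contribution of such an interval to the last sum in (18) by

$$O(e^{-k}/\gamma_{\tau_{k+1}})=O(k^{-5}).$$

The number of these intervals is at most one more than the number of steps.

The inequalities of Markov and Chebyshev now show the following, outside an event of conditional probability $O(k^{-2})$. If $\sup_t|z_t|\le B$, then no leap is proposed, and the first and last terms of (18) are each at most $k^4$ in absolute value. In this case

$$n_{T'}\ge k^5-2k^4>(k-1)^5.$$

Moreover, $T'=T+L$ is impossible, because the middle term of (18) would then be of order $k^5$, whereas $n_{T'}-n_T=O(k^4)$. Therefore $n_{T'}=(k+1)^5$, and $T'$ is good of rank $k+1$.

Let $\mathcal B=\{\sup_t|z_t|\le B,\ n_t\not\to\infty\}$. Repeating the argument over successive ranks shows that $\mathbb P(\mathcal B\mid\mathcal F_T)=O(1/k)$ at a good time of large rank $k$. Hence $\liminf_t\mathbb P(\mathcal B\mid\mathcal F_t)=0$ almost surely, and Lévy's zero-one law gives $\mathbb P(\mathcal B)=0$. As $B$ is arbitrary, $n_t\to\infty$ almost surely.

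*The limit is zero.* Suppose that $\limsup_tz_t>2\delta>0$. Eventually $|\lambda_{n_t}|<\delta/2$. Since $M_t$ converges and $\gamma_t\to0$, (16) allows only finitely many upcrossings of $[\delta,2\delta]$. So $z_t>\delta$ for all large $t$, and then

$$\mu_t\le-(1-e^{-\delta/2})\,1\{\sigma_t=-1\}.$$

Boundedness of $z_t$ forces $\sum_t\gamma_{t+1}1\{\sigma_t=-1\}<\infty$. Because $\sum_t(\gamma_t-\gamma_{t+1})<\infty$ and $\sum_t\gamma_t=\infty$, this implies $z_t\to+\infty$, a contradiction. The same argument applies to $-z_t$. Hence $z_t\to0$. □
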